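\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Compositional Hardness of Code -- A Short Proof by Pairing the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) can write the parts of a program in one shared context or in separate contexts. Wolf, Rothberg, Shteyman and Shashua showed that if sharing a context adds symmetric noise to the logits, the first option needs more samples, by a factor exponential in the program's length. We give a short, self-contained proof of their theorem, with the same explicit constants. Pairing each value of the noise with its negative, the identity $a^2+b^2=(a-b)^2+2ab$ shows that the least confident decoding step is the worst case. Markov's inequality then gives the exponential gap, and one power series gives the stated constant. No comparison of variances and no external concentration theorem is needed.
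\end{abstract}

\section{Introduction}
When generated code can be tested, a natural measure of a problem's difficulty for an LLM is the expected number of samples until one is correct. Wolf, Rothberg, Shteyman and Shashua \cite{wolf} call this the generation complexity, and use it to compare a single model instance with a system that gives each sub-problem its own context. They model interference between sub-problems as symmetric noise on the logits. Their main theorem says that, with high probability, the shared context is more expensive by a factor of at least $e^{\Delta L/4}$. Here $L$ is the minimal solution length and $\Delta>0$ measures the effect of the noise.

The difficulty in proving this is that the effect of the noise depends on the model's confidence $p\in[\epsilon,1-\epsilon]$ in the correct token, which changes from step to step. The proof in \cite{wolf} handles this in several stages. One lemma compares the mean loss of log-probability at $p$ with that at $\epsilon$. A second lemma compares the variances, by inverting one loss function and composing it with the other. Bennett's inequality is then invoked, and two monotonicity properties of its bound are used to substitute the two comparisons into it.

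In this work, we replace these stages by one algebraic comparison (lemma \ref{lem:pair}): every negative moment of the factor that rescales a token's probability is largest at $p=\epsilon$. Moments multiply along a program, so Markov's inequality treats all blocks and all correct programs at once. This proves the theorem of \cite{wolf} with its original exponent, length threshold and confidence level, for any number of sub-problems (theorem \ref{thm:main}).

\section{Related Works}

\paragraph{Hardness of composition:} The model and the theorem are due to \cite{wolf}, whose proof is the only earlier one we know. We keep two elementary steps from it, the Jensen bound \eqref{eq:jensen} and the product identity \eqref{eq:product}, and include both below. The advantage of splitting a task among agents has also been studied in other models \cite{xu,anchan}.

\paragraph{Pairing opposite moves:} Identity \eqref{eq:product} is familiar in portfolio theory, where it gives the gain of a rebalanced portfolio over matched up and down moves; see Pal and Wong \cite[Example 2.4]{pal}. Lemma \ref{lem:pair} passes from this product to sums of powers. That passage is a two-variable case of the classical fact that weak log-majorization orders power sums \cite{moa}, and we prove it directly. Our contribution is the observation that it can replace both comparison lemmas of \cite{wolf}.

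\paragraph{Exponential moments:} Applying Markov's inequality to a product of moments is the method of Bernstein and Chernoff \cite{chernoff}. The power series that produces the explicit constant is the standard calculation behind Bennett's inequality \cite{bennett}. We need it for just one random variable, and write it out.

\section{Framework}

\subsection{Generation Complexity}
Write $P(y|x)$ for the probability that the model outputs the program $y$ on the problem $x$.
\begin{definition}[\cite{wolf}]
The generation complexity of $x$ is $N(P,x)=1/\sum_{y\in S(x)}P(y|x)$, where $S(x)$ is the set of correct solutions to $x$.
\end{definition}
We call $x$ a composition of $x_1,\dots,x_k$ if each $y\in S(x)$ is a concatenation $y_1\oplus\dots\oplus y_k$ with $y_j\in S(x_j)$. Fix such a splitting for each $y$, and let $Q(y)=\prod_j P(y_j|x_j)$ be the probability of producing its blocks in separate contexts. Different solutions have different tuples of blocks, so
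\begin{equation}\label{eq:separate}
\sum_{y\in S(x)}Q(y)\le\prod_{j=1}^k\frac{1}{N(P,x_j)}.
\end{equation}

\subsection{Noise from a Shared Context}
Fix $y\in S(x)$, and suppose that its $t$'th token $i_t$ lies in the block $y_j$. Let $q_t$ be the next-token distribution given only $x_j$ and the earlier tokens of $y_j$, and put $p_t=q_t(i_t)$. These quantities are deterministic. In the shared context, a random amount $\xi_t(i)$ is added to the logit of each token $i$, so the distribution becomes proportional to $q_t(i)e^{\xi_t(i)}$. The weighted noise of this step is
\begin{equation}
X_t=\sum_{i\ne i_t}\frac{q_t(i)}{1-p_t}\bigl(\xi_t(i)-\xi_t(i_t)\bigr).
\end{equation}

\begin{assumption}\label{ass}
There are $\epsilon,M>0$ and a continuous symmetric random variable $X\in[-M,M]$ such that, along each correct solution, all $p_t$ lie in $[\epsilon,1-\epsilon]$ and the $X_t$ are independent copies of $X$.
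\end{assumption}

These are the hypotheses under which \cite{wolf} proves the theorem. Two of them are implicit there: the common law of the steps is used to define the constants, and their independence is used to add variances and to apply Bennett's inequality. With arbitrary dependence between steps the theorem is false (appendix \ref{app:example}). We assume nothing about the dependence between different solutions.

\subsection{Effect of Noise on a Solution's Probability}
Let $f_p(u)=p+(1-p)e^u$. By Jensen's inequality with weights $q_t(i)/(1-p_t)$, the probability of $i_t$ in the shared context is
\[
\frac{p_t}{p_t+\sum_{i\ne i_t}q_t(i)e^{\xi_t(i)-\xi_t(i_t)}}\le\frac{p_t}{f_{p_t}(X_t)}.
\]
Since $\prod_t p_t=Q(y)$, multiplying over the steps gives
\begin{equation}\label{eq:jensen}
\frac{P(y|x)}{Q(y)}\le\prod_{t=1}^{|y|}\frac{1}{f_{p_t}(X_t)}.
\end{equation}
The constants of the theorem are defined by
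\begin{equation}
Z=\ln f_\epsilon(X),\qquad \Delta=\E Z,\qquad \sigma^2=\operatorname{Var}Z.
\end{equation}
We have $\sigma>0$ because $Z$ is not constant. Expanding the product gives
\begin{equation}\label{eq:product}
f_p(u)f_p(-u)=1+p(1-p)\bigl(e^{u/2}-e^{-u/2}\bigr)^2,
\end{equation}
so by symmetry $2\Delta=\E\ln\bigl(f_\epsilon(X)f_\epsilon(-X)\bigr)>0$.

\section{Results}
The factors in \eqref{eq:jensen} are independent, but their laws vary with $p_t$. The following lemma lets us treat every $p_t$ as if it were $\epsilon$.

\begin{lemma}\label{lem:pair}
If $X$ is symmetric, $p\in[\epsilon,1-\epsilon]$ and $s>0$, then
\begin{equation}
\E f_p(X)^{-s}\le\E f_\epsilon(X)^{-s}.
\end{equation}
\end{lemma}

Appendix \ref{app:lemma} contains the proof. Informally, the noise values $u$ and $-u$ are equally likely, and one shrinks the token's probability while the other enlarges it. At $p=\epsilon$ the two multipliers are furthest apart and also have the largest product.

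The lemma leads to the main theorem. For $k=2$, the following is Theorem 1 of \cite{wolf}, with the explicit constant given in Appendix B of that paper.

\begin{theorem}\label{thm:main}
Suppose that $x$ is a composition of $x_1,\dots,x_k$, has $N$ correct solutions, and satisfies assumption \ref{ass}. Let $L=L_1+\dots+L_k$, where $L_j$ is the length of a shortest solution to $x_j$. Put
\begin{equation}
c=\frac{M^2}{\sigma^2\,h\!\left(\frac{3\Delta M}{4\sigma^2}\right)},\qquad h(v)=(1+v)\ln(1+v)-v.
\end{equation}
If $\delta\in(0,1)$ and $L>c\ln\frac{N}{\delta}$, then with probability at least $1-\delta$ over the noise,
\begin{equation}\label{eq:gap}
N(P,x)\ge e^{\Delta L/4}\prod_{j=1}^kN(P,x_j).
\end{equation}
\end{theorem}

The proof, in appendix \ref{app:theorem}, gives slightly more. Define
\begin{equation}\label{eq:phi}
\varphi(s)=\E e^{s(\Delta/4-Z)}=e^{s\Delta/4}\,\E f_\epsilon(X)^{-s}.
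\end{equation}
We show that \eqref{eq:gap} fails with probability at most $N\varphi(s)^L$, for every $s>0$ with $\varphi(s)\le1$. Since $\varphi(0)=1$ and $\varphi'(0)=-3\Delta/4<0$, this already gives exponential hardness without any mention of $\sigma$ or $M$. Those two parameters serve only to exhibit an $s$ with $\varphi(s)\le e^{-1/c}$. The rate $\min_{s>0}\varphi(s)$ is the best possible (appendix \ref{app:example}).

\subsection{Consequence for General Problems}
In the chain of thought model of \cite{wolf}, the LLM first samples a decomposition $D=(x_1,\dots,x_k)$ of $x$, and then solves the compositional problem $(x,D)$. If $d(x)$ is the finite set of valid decompositions it can produce, its success probability is
\begin{equation}\label{eq:cot}
\frac{1}{N(P,x)}=\sum_{D\in d(x)}\frac{P(D|x)}{N(P,(x,D))}.
\end{equation}

\begin{corollary}\label{cor}
Suppose that for each $D\in d(x)$ the problem $(x,D)$ satisfies assumption \ref{ass}, with the same $\epsilon$, $M$ and $X$, and that its parameters $N_D,L_D$ obey $L_D>c\ln(N_D|d(x)|/\delta)$. Let $D^*=(x_1^*,\dots,x_k^*)$ minimize $N(P,(x,D))$. Then with probability at least $1-\delta$,
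\[
N(P,x)\ge e^{\Delta L_{D^*}/4}\prod_jN(P,x_j^*).
\]
\end{corollary}

Appendix \ref{app:cor} gives the deduction, which follows \cite{wolf}. Theorem 2 of that paper is printed with $\Delta$ in place of $\Delta/4$. Its proof yields $\Delta/4$, and the exponent $\Delta$ is not attainable (appendix \ref{app:example}).

\section{Discussion}
The exponential cost of a shared context follows from a fact about a single step: under symmetric noise, the lowest confidence level maximizes every negative moment of $f_p(X)$.

Because the proof works one step at a time, it also allows the noise law to vary. Suppose that, given $X_1,\dots,X_{t-1}$, the variable $X_t$ is symmetric on $[-M,M]$, and $\ln f_\epsilon(X_t)$ has mean at least $\Delta>0$ and variance at most $\sigma^2$. For the same choice of $s$, lemma \ref{lem:pair} and the series \eqref{eq:series} bound the conditional mean of $e^{s\Delta/4}f_{p_t}(X_t)^{-s}$ by $e^{-1/c}$. Successive conditioning then replaces independence, and theorem \ref{thm:main} holds unchanged. How closely real LLMs follow the noise model is an empirical question, for which we refer to the experiments in \cite{wolf}.

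\begin{thebibliography}{9}
\bibitem{wolf} Y. Wolf, B. Rothberg, D. Shteyman and A. Shashua. Compositional hardness of code in large language models -- a probabilistic perspective. arXiv:2409.18028, 2024.
\bibitem{xu} Z. Xu, S. Zhu, J. Wang, J. Wang, B. Athiwaratkun, C. Wang, J. Zou and C. Zhang. When does divide and conquer work for long context LLM? A noise decomposition framework. arXiv:2506.16411, 2025.
\bibitem{anchan} A. Anchan and N. Sen. Attention tax, handoff tax: a stylised model of when multi-agent LLM systems help. arXiv:2610.06069, 2026.
\bibitem{pal} S. Pal and T.-K. L. Wong. Energy, entropy, and arbitrage. arXiv:1308.5376, 2013.
\bibitem{moa} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.
\bibitem{chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.
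\bibitem{bennett} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57:33--45, 1962.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:pair}}\label{app:lemma}
Fix $u\ge0$, and put $a=f_p(-u)^{-s/2}\ge1$ and $b=f_p(u)^{-s/2}\le1$. Then
\[
f_p(-u)^{-s}+f_p(u)^{-s}=(a-b)^2+2ab.
\]
As $p$ increases, $f_p(\pm u)=1+(1-p)(e^{\pm u}-1)$ move towards $1$, and so do $a$ and $b$. Hence $(a-b)^2$ is largest at $p=\epsilon$. So is $ab$, by \eqref{eq:product} and $p(1-p)\ge\epsilon(1-\epsilon)$. Now set $u=|X|$ and take expectations. By symmetry, the left side has expectation $2\,\E f_p(X)^{-s}$, which is therefore largest at $p=\epsilon$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

\paragraph{The exponential gap:} Take $s>0$ with $\varphi(s)\le1$. For $y\in S(x)$ let $R_y=e^{\Delta|y|/4}P(y|x)/Q(y)$. By \eqref{eq:jensen}, independence, lemma \ref{lem:pair} and $|y|\ge L$,
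\[
\E R_y^s\le\prod_{t=1}^{|y|}e^{s\Delta/4}\,\E f_{p_t}(X)^{-s}\le\varphi(s)^{|y|}\le\varphi(s)^L.
\]
By Markov's inequality, $\sum_{y\in S(x)}R_y^s<1$ except with probability at most $N\varphi(s)^L$. When this sum is below $1$, so is each $R_y$, and thus $P(y|x)\le e^{-\Delta L/4}Q(y)$ for all $y\in S(x)$. Summing over $y$ and using \eqref{eq:separate} gives \eqref{eq:gap}.

\paragraph{The explicit constant:} As $Ne^{-L/c}<\delta$, it remains to find $s>0$ with $\varphi(s)\le e^{-1/c}$. The derivative of $\ln f_\epsilon$ lies in $(0,1)$, so for $|u|\le M$,
\[
|\ln f_\epsilon(u)-\Delta|\le\E|u-X|\le M.
\]
The last inequality holds because $\E|u-X|$ is convex in $u$ and equals $M$ at $u=\pm M$. Thus $\Delta-Z$ has mean zero and $\E|\Delta-Z|^n\le\sigma^2M^{n-2}$ for $n\ge2$, which gives
\begin{equation}\label{eq:series}
\E e^{s(\Delta-Z)}\le1+\frac{\sigma^2}{M^2}\sum_{n\ge2}\frac{(sM)^n}{n!}\le\exp\Bigl(\frac{\sigma^2}{M^2}\bigl(e^{sM}-1-sM\bigr)\Bigr).
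\end{equation}
Let $v=\frac{3\Delta M}{4\sigma^2}$ and choose $s>0$ by $e^{sM}=1+v$. Then $\frac{3s\Delta}{4}=\frac{\sigma^2}{M^2}\,v\ln(1+v)$, so
\[
\ln\varphi(s)=\ln\E e^{s(\Delta-Z)}-\frac{3s\Delta}{4}\le\frac{\sigma^2}{M^2}\bigl(v-(1+v)\ln(1+v)\bigr)=-\frac1c.
\]
Here $c>0$, since $h(v)=\int_0^v\ln(1+w)\,dw>0$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Apply theorem \ref{thm:main} to each $(x,D)$ with $\delta/|d(x)|$ in place of $\delta$. With probability at least $1-\delta$ its conclusion holds for every $D$, including $D^*$. The weights in \eqref{eq:cot} sum to at most $1$, so $N(P,x)\ge N(P,(x,D^*))$. \qed

\section{An Extremal Example}\label{app:example}
This appendix justifies three side remarks and is not used in the proofs above. Let each $x_j$ have a single solution, so that $N=1$, and let every $p_t=\epsilon$. At step $t$, leave the correct logit unchanged and add $X_t$ to all the others. Then \eqref{eq:jensen} is an equality, and
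\[
G:=\frac{N(P,x)}{\prod_jN(P,x_j)}=\prod_{t=1}^Lf_\epsilon(X_t).
\]

\paragraph{Dependence must be restricted:} If $X_1=\dots=X_L=X$, the noise at each step is still continuous, symmetric and bounded. But $G<1$ whenever $X<0$, so \eqref{eq:gap} fails with probability at least $1/2$ for every $L$.

\paragraph{The rate is optimal:} The Cram\'er--Chernoff theorem \cite{chernoff} states that for independent copies $Y_t$ of a bounded variable $Y$ with $\E Y<0<\Pr(Y>0)$, the quantity $\Pr(Y_1+\dots+Y_L>0)^{1/L}$ tends to $\min_{s>0}\E e^{sY}$. Take the $X_t$ independent and $Y=\Delta/4-Z$. Then the $L$'th root of the probability that \eqref{eq:gap} fails tends to $\min_{s>0}\varphi(s)$.

\paragraph{The exponent $\Delta$ is not attainable:} For independent $X_t$, the central limit theorem applied to $\ln G$ gives $\Pr(G\ge e^{\Delta L})\to1/2$. So for $\delta<1/2$, one cannot replace $\Delta/4$ by $\Delta$ in theorem \ref{thm:main}. Taking a single decomposition, produced with probability $1$, shows the same for corollary \ref{cor}.

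\end{document}
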